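# A short proof of the dominance relations for the Carlier–Clautiaux–Moukrim bin packing bounds, with a necessary correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Carlier, Clautiaux and Moukrim stated that their lower bounds for bin packing with integer sizes and fixed orientation dominate those of Martello and Vigo, of Labbé, Laporte and Mercure, and of Boschetti and Mingozzi. We give a short, self-contained proof based on one template for their functions and one identity for the earlier bounds. All the comparisons hold as stated, except the one with the third bound of Boschetti and Mingozzi. That comparison, and with it the overall two-dimensional statement, is false for the printed definitions, as a six-item instance shows. We prove it once items below the two size thresholds are discarded before the knapsack values are computed. Without this correction, we prove that dominance fails by at most one bin.

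## 1. Introduction

In the two-dimensional bin packing problem (2*BP*), a set $A$ of rectangles $a_i$ of size $(w_i,h_i)$ must be packed, without rotation, into as few bins of size $(W,H)$ as possible. In the one-dimensional problem (1*BP*), items have sizes $c_i$ and bins have capacity $C$. All data are positive integers, every item fits in a bin, and $C,W,H\ge 2$. We write $OPT$ for the optimal number of bins.

Carlier, Clautiaux and Moukrim [1] modify the item sizes with three families of functions and then apply the area bound. Their main result is that the resulting bounds are valid and dominate those of Boschetti and Mingozzi [2] for 2*BP*, and those of Martello and Vigo [3] and Labbé et al. [4] for 1*BP*.

One part of this result cannot be proved as printed. The data-dependent function of [1] is defined from all the items, but the proof of Theorem 5.2 in [1] evaluates it on a subset. Example 6.1 below shows that the difference matters. We therefore prove the result with one correction, which affects this comparison only (Theorem 4.1). We also show that the uncorrected bound is never more than one bin below that of [2] (Theorem 5.1).

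The simplification has two sources. First, the three families follow one template, so one argument replaces the two case analyses that prove validity in [1]. Second, four of the earlier bounds are instances of one formula, which a single identity turns into an area bound. This replaces the five separate computations of [1, Section 5].

Several ingredients are known. The area inequality is due to Fekete and Schepers [5]. They also note that convex combinations preserve dual feasibility, and they use the factorization (6) below for a bound of Martello and Vigo, as [1] does for the bounds of [2]. Our template is a variant of the symmetrization of superadditive functions described by Clautiaux et al. [6]. The bilinear view of area bounds is that of Caprara and Monaci [7]. Discarding items to strengthen a data-dependent bound is suggested in [1, Section 4.3.3]. Serairi and Haouari [8] report that a published dominance result for 2*BP* is incorrect. We have seen only their abstract, and we claim no priority for detecting the failure.

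Section 2 recalls the bounds. Section 3 gives the correction and proves validity, and Section 4 proves dominance. Section 5, which is not needed for the main proof, treats the uncorrected bound. Section 6 contains the examples.

## 2. Literature review

An item is *big* if it exceeds half of the bin in every dimension, and $A_{\rm big}$ is the set of big items. We let $M(X,J)$ be the largest number of items of $J$ whose total size is at most $X$. In 2*BP* we write $M_W$ for widths and $M_H$ for heights. The parameters $p$ and $q$ are integers with $1\le p\le H/2$ and $1\le q\le W/2$, and
$$A(p,q)=\{a_i\in A: w_i\ge q,\ h_i\ge p\}.$$

### 2.1. Functions and area bounds (Carlier et al. [1])

A parameter $k$ is *admissible* if it is an integer in $[1,C/2]$ or equals $C/2$. The latter value is also used in the proofs of [1]. Consider functions of the form
$$
f(x)=\begin{cases}\sigma(x)&\text{if }x\le C/2,\\ \mu(C)-\mu(C-x)&\text{if }x>C/2,\end{cases}\tag{1}
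$$
with the following choices, where $J=\{a_i: k\le c_i\le C/2\}$.

| $f$ | $\sigma(x)$ | $\mu(X)$ |
|---|---|---|
| $f_0^k$ | $x$ if $x\ge k$, else $0$ | $X$ if $X\ge k$, else $0$ |
| $f_1^k$ | $1$ if $x\ge k$, else $0$ | $M(X,J)$ |
| $\varphi^k$ | $\lfloor x/k\rfloor$ | $\lfloor X/k\rfloor$ |

These functions are nonnegative and satisfy $f(C)=\mu(C)$. The families of [1] are $f_0^k$, $f_1^k$ and $f_2^k$, where $f_2^k=2\varphi^k$ except that $f_2^k(C/2)=\lfloor C/k\rfloor$. Thus $f_2^k\ge2\varphi^k$, with equality at $C$. We also put $\chi=f_0^{C/2}/C$, which equals $1$ on $(C/2,C]$.

The *area bounds* of a function $f$ and of a pair $(f,g)$ are
$$
\left\lceil\frac{\sum_i f(c_i)}{f(C)}\right\rceil
\qquad\text{and}\qquad
\left\lceil\frac{\sum_i f(w_i)g(h_i)}{f(W)g(H)}\right\rceil .
$$
A function with $f(C)=0$ vanishes on every item and is ignored. The bounds $L^{1D}_{\rm CCM}$ and $L^{2D}_{1,\rm CCM}$ are the largest area bounds over the three families and all admissible parameters. In 2*BP*, the set $J$ is formed from the widths, or the heights, of all items of $A$.

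### 2.2. Lower bounds $L^{1D}_{\rm MV}$, $L^{2D}_{3,\rm BM}$ and $L^{2D}_{4,\rm BM}$ ([2,3])

We take these bounds as stated in [1, Section 2.2]. Each opens one bin per big item and compares the demand $d_i$ of the other items with the space $s_i$ left in those bins:
$$
|A_{\rm big}|+\max\left\{0,\left\lceil\frac{\sum_{a_i\notin A_{\rm big}}d_i-\sum_{a_i\in A_{\rm big}}s_i}{K}\right\rceil\right\}.\tag{2}
$$
The items called *large* in [1] have $s_i=0$, so they need no separate treatment.

For 1*BP*, $L^{1D}_{\rm MV}$ is the maximum, over integers $1\le k\le C/2$, of two such bounds.

- In $L_\alpha(k)$, we have $K=C$, $d_i=f_0^k(c_i)$ and $s_i=f_0^k(C-c_i)$.
- In $L_\beta(k)$, we have $K=\lfloor C/k\rfloor$ and $s_i=\lfloor (C-c_i)/k\rfloor$. The demand $d_i$ is $1$ if $c_i\ge k$ and $0$ otherwise.

For 2*BP*, two counting functions $\mu$ and $\nu$ are chosen. With $U=\mu(W)$ and $V=\nu(H)$, one sets
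$$
K=UV,\qquad s_i=U\,\nu(H-h_i)+\mu(W-w_i)\,V-\mu(W-w_i)\,\nu(H-h_i).\tag{3}
$$

- In $L_3(p,q)$, let $S=A(p,q)\setminus A_{\rm big}$. Then $\mu=M_W(\cdot,S)$ and $\nu=M_H(\cdot,S)$, and $d_i$ is $1$ on $S$ and $0$ elsewhere. If $S$ is empty, the bound is $|A_{\rm big}|$.
- In $L_4(p,q)$, we have $\mu(X)=\lfloor X/q\rfloor$, $\nu(X)=\lfloor X/p\rfloor$ and $d_i=\varphi^q(w_i)\varphi^p(h_i)$.

Maximizing over $(p,q)$ gives $L^{2D}_{3,\rm BM}$ and $L^{2D}_{4,\rm BM}$.

### 2.3. Lower bound $L^{1D}_{\rm Lab}$ (Labbé et al. [4])

For $0\le k\le C/3$, let $A_d^+$ be the set of items with size in $(C/3,C/2]$ that fit with no item of size in $(C/2,C-k]$. Then $L^{1D}_{\rm Lab}$ is the maximum over $k$ of the two quantities
$$
|A_{\rm big}|+\left\lceil |A_d^+|/2\right\rceil
\qquad\text{and}\qquad
|\{a_i:c_i>C-k\}|+\Bigl\lceil \sum_{k\le c_i\le C-k}c_i/C\Bigr\rceil.\tag{4}
$$

### 2.4. The scheme of Boschetti and Mingozzi [2]

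Call an item of $A(p,q)$ *large* if both $w_i>W-q$ and $h_i>H-p$. Call it *wide* if only the first inequality holds, and *tall* if only the second holds. Form three 1*BP* instances:

- $D_0$ has capacity $WH$ and sizes $f_0^q(w_i)f_0^p(h_i)$, for the items of $A(p,q)$ that are not large;
- $D_t$ has capacity $W$ and consists of the widths of the tall items;
- $D_w$ has capacity $H$ and consists of the heights of the wide items.

A 1*BP* bound $\Lambda$ yields the 2*BP* bound
$$
\max_{p,q}\Bigl(|\{\text{large items}\}|+\max\{\Lambda(D_0),\ \Lambda(D_t)+\Lambda(D_w)\}\Bigr).
$$
This is $L^{2D}_{2,\rm BM}$ for $\Lambda=L^{1D}_{\rm MV}$ and $L^{2D}_{2,\rm CCM}$ for $\Lambda=L^{1D}_{\rm CCM}$. The overall bounds are
$$
L^{2D}_{\rm BM}=\max\{L^{2D}_{2,\rm BM},L^{2D}_{3,\rm BM},L^{2D}_{4,\rm BM}\},\qquad
L^{2D}_{\rm CCM}=\max\{L^{2D}_{1,\rm CCM},L^{2D}_{2,\rm CCM}\}.
$$

## 3. Lower bounds

### 3.1. The corrected bound

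**Definition 3.1.** $L^*$ is the maximum of $L^{2D}_{\rm CCM}$ and, over all $(p,q)$, the four area bounds of the sub-instance $A(p,q)$ given by $f\in\{f_1^q,\chi\}$ and $g\in\{f_1^p,\chi\}$. Here the sets $J$ are formed from $A(p,q)$.

No new function is introduced. The only change is that items narrower than $q$ or lower than $p$ are discarded before the knapsack values are computed.

### 3.2. Validity

**Lemma 3.1.** *Let $f$ be $f_0^k$, $f_1^k$ or $f_2^k$. Every set of items of total size at most $C$ satisfies $\sum f(c_i)\le f(C)$.*

**Proof.** In each row of the table, items of size at most $C/2$ and of total size at most $X$ satisfy $\sum\sigma(c_i)\le\mu(X)$. Take $X=C-x$ if the set contains an item of size $x>C/2$, and $X=C$ otherwise. This proves the inequality for $f_0^k$, $f_1^k$ and $\varphi^k$.

For $f_2^k$, it remains to consider a set with an item of size $C/2$, whose value is $\lfloor C/k\rfloor$. The rest of the set is either one more such item, or has total value at most $2\lfloor C/(2k)\rfloor\le\lfloor C/k\rfloor$. □

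**Lemma 3.2** (Fekete and Schepers [5]). *For $f$ and $g$ in the three families, items packed in one bin satisfy $\sum f(w_i)g(h_i)\le f(W)g(H)$.*

**Proof.** Let $a_i$ occupy $[x_i,x_i+w_i)\times[y_i,y_i+h_i)$. Let $\xi(t)$ be the maximum of $\sum f(w_i)$ over sets of these items whose horizontal projections are disjoint and lie in $[0,t)$. Then $\xi$ is nondecreasing, $\xi(x_i+w_i)\ge\xi(x_i)+f(w_i)$, and $\xi(W)\le f(W)$ by Lemma 3.1. Define $\eta$ likewise for heights.

Any two items are separated horizontally or vertically. Hence the rectangles $[\xi(x_i),\xi(x_i+w_i))\times[\eta(y_i),\eta(y_i+h_i))$ are disjoint. They lie in $[0,f(W))\times[0,g(H))$, and comparing areas gives the result. □

**Proposition 3.1.** *The bounds $L^{1D}_{\rm CCM}$, $L^{2D}_{\rm CCM}$ and $L^*$ are at most $OPT$.*

**Proof.** Summing the two lemmas over the bins shows that every area bound of $A$, or of a subset of $A$, is valid.

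For $L^{2D}_{2,\rm CCM}$, take an optimal packing and keep only $A(p,q)$. Each large item is alone in its bin. The other bins give a solution of $D_0$ by Lemma 3.2. Tall items in one bin lie side by side, wide items in one bin lie one above another, and no bin contains both kinds. So these other bins also give solutions of $D_t$ and $D_w$ that use disjoint sets of bins. □

## 4. Dominance relations

Moving $|A_{\rm big}|$ inside the ceiling turns (2) into
$$
\max\left\{|A_{\rm big}|,\ \Bigl\lceil \frac1K\sum_{a_i\in A} z_i\Bigr\rceil\right\},
\qquad
z_i=\begin{cases}K-s_i&\text{if }a_i\text{ is big},\\ d_i&\text{otherwise.}\end{cases}\tag{5}
$$
In case (3), the value of a big item factorizes:
$$
K-s_i=\bigl(U-\mu(W-w_i)\bigr)\bigl(V-\nu(H-h_i)\bigr).\tag{6}
$$
The term $|A_{\rm big}|$ is at most the area bound of $\chi$, or of $(\chi,\chi)$. It therefore suffices to compare $z_i$, item by item, with the modified sizes.

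### 4.1. The bounds $L^{1D}_{\rm MV}$, $L^{1D}_{\rm Lab}$, $L^{2D}_{2,\rm BM}$ and $L^{2D}_{4,\rm BM}$

**Proposition 4.1.** *We have $L^{1D}_{\rm CCM}\ge\max\{L^{1D}_{\rm MV},L^{1D}_{\rm Lab}\}$, $L^{2D}_{2,\rm CCM}\ge L^{2D}_{2,\rm BM}$ and $L^{2D}_{1,\rm CCM}\ge L^{2D}_{4,\rm BM}$.*

**Proof.** By (1), (5) and (6),

- $z_i=f_0^k(c_i)$ for $L_\alpha(k)$;
- $z_i\le\varphi^k(c_i)$ for $L_\beta(k)$;
- $z_i=\varphi^q(w_i)\varphi^p(h_i)$ for $L_4(p,q)$.

In each case $K$ is the value of the same expression at the bin size. Since $\varphi^k\le f_2^k/2$ with equality at the bin size, the claims about $L^{1D}_{\rm MV}$ and $L^{2D}_{4,\rm BM}$ follow. The claim about $L^{2D}_{2,\rm BM}$ follows because the scheme of Section 2.4 is monotone in $\Lambda$.

The second quantity in (4) is the area bound of $f_0^{k'}$ with $k'=\max\{1,\lceil k\rceil\}$. The first is $|A_{\rm big}|$ if $A_d^+$ is empty. Otherwise let $t$ be the smallest size in $A_d^+$. Then $\lfloor C/t\rfloor=2$, and no big item leaves room for size $t$. So the first quantity is at most $L_\beta(t)$. □

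### 4.2. The bound $L^{2D}_{3,\rm BM}$

Fix $(p,q)$ with $S\neq\emptyset$, so that $U=M_W(W,S)$ and $V=M_H(H,S)$. Put $u_i=v_i=1$ on $S$. For big items, put
$$u_i=U-M_W(W-w_i,S),\qquad v_i=V-M_H(H-h_i,S).$$
By (5) and (6),
$$
L_3(p,q)=\max\left\{|A_{\rm big}|,\ \Bigl\lceil\frac1{UV}\sum_{a_i\in A(p,q)}u_iv_i\Bigr\rceil\right\}.\tag{7}
$$

The second term is what the proof of Theorem 5.2 in [1] takes to be the area bound of the pair of functions $f_1$. If one adopts that reading as the definition, (7) already proves dominance. To obtain it from the functions as they are defined, we add a multiple of $\chi$.

**Lemma 4.1.** *Let $f$ be $f_1^k$ or $\varphi^k$, for capacity $W$, and suppose that its function $\mu$ satisfies $\mu\le M_W(\cdot,S)$ on $[0,W]$. Then*
$$F=f+(U-\mu(W))\chi$$
*satisfies $F(W)=U$, and $F(w_i)\ge u_i$ for every item of $A(p,q)$ with $w_i\ge k$.*

**Proof.** The coefficient of $\chi$ is nonnegative, and $F(W)=U$. If $k\le w_i\le W/2$, then $F(w_i)\ge1=u_i$. If $w_i>W/2$, then
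$$F(w_i)=U-\mu(W-w_i)\ge U-M_W(W-w_i,S).$$
The right side is $u_i$ for a big item. For $a_i\in S$ it is at least $1$, because a subset of $S$ of width at most $W-w_i$ does not contain $a_i$ and can be extended by it. □

**Proposition 4.2.** $L^*\ge L^{2D}_{3,\rm BM}$.

**Proof.** Apply Lemma 4.1 to $f_1^q$ formed from $A(p,q)$. Its hypothesis holds because $J\subseteq S$. Obtain $G$ from $f_1^p$ in the same way. The inequality
$$\sum_{a_i\in A(p,q)} f(w_i)g(h_i)\le L^*f(W)g(H)$$
holds for the four pairs of Definition 3.1. It is linear in $f$ and in $g$, so it holds for their nonnegative combinations $F$ and $G$. Thus
$$\sum u_iv_i\le\sum F(w_i)G(h_i)\le L^*UV,$$
and (7) concludes the proof. □

Propositions 3.1, 4.1 and 4.2 give the main result.

**Theorem 4.1.** *Every* 1*BP instance satisfies*
$$OPT\ge L^{1D}_{\rm CCM}\ge\max\{L^{1D}_{\rm MV},L^{1D}_{\rm Lab}\}.$$
*Every* 2*BP instance satisfies*
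$$OPT\ge L^*\ge L^{2D}_{\rm CCM}\ge\max\{L^{2D}_{2,\rm BM},L^{2D}_{4,\rm BM}\}
\qquad\text{and}\qquad L^*\ge L^{2D}_{\rm BM}.$$

Examples 6.2 and 6.3 show that the dominance is strict in both problems.

## 5. The bound without the correction

We keep the notation of Section 4.2. Let $E$ consist of the $U$ narrowest items of $S$, with ties broken arbitrarily.

**Lemma 5.1.** *Some nonnegative combination $F$ of functions $f_0^k$ and $f_2^k$ satisfies $F(W)=U$ and $F(w_i)\ge u_i$ on $A(p,q)\setminus E$. If $U=1$, it can also be chosen positive on $E$.*

**Proof.** Suppose first that $U\ge2$. If every item of $S\setminus E$ is wider than $W/2$, take $F=U\chi$. Otherwise let $k$ be the smallest width in $S\setminus E$. The set $S$ has at least $U+1$ items of width at most $k$, so for $0\le X\le W$,
$$\min\{\lfloor X/k\rfloor,\,U+1\}\le M_W(X,S)\le U.$$
Hence $\lfloor X/k\rfloor\le M_W(X,S)$. Apply Lemma 4.1 to $\varphi^k$, and then replace $\varphi^k$ by $f_2^k/2$.

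Now suppose that $U=1$. Let $t$ be the width of the item of $E$, and take $F=f_0^k/W$ with $k=\min\{t,W/2\}$. Then $F(t)>0$. Any other item with $u_i=1$ has $w_i>W-t$ and $w_i>W/2$, so $F(w_i)=1$. The remaining items have $u_i=0$. □

**Theorem 5.1.** *Every* 2*BP instance satisfies $L^{2D}_{\rm BM}\le L^{2D}_{\rm CCM}+1$.*

**Proof.** By Proposition 4.1, it suffices to bound $L_3(p,q)$ when $S\ne\emptyset$. Write $L=L^{2D}_{1,\rm CCM}$. Take $F,E$ from Lemma 5.1, and $G,E'$ from its analogue for heights. All sums below are over $A(p,q)$.

By bilinearity, $\sum F(w_i)G(h_i)\le LUV$. Since $u_iv_i=1$ on $S$,
$$\Delta:=\sum u_iv_i-\sum F(w_i)G(h_i)\le|E\cup E'|\le U+V.$$
We claim that $\Delta<UV+1$. If $U,V\ge2$, this follows from $U+V\le UV$. If $U=1$, the item of $E$ either belongs to $E'$ or has $F(w_i)G(h_i)>0$. In both cases $\Delta<V+1=UV+1$. The case $V=1$ is symmetric.

The integer $\sum u_iv_i$ is therefore at most $(L+1)UV$, and (7) gives $L_3(p,q)\le L+1$. □

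## 6. Numerical examples

In these examples $C=W=H=15$, and no item is big.

**Example 6.1 (the correction is necessary, and Theorem 5.1 is tight).** Take four items $(6,6)$, one item $(4,4)$ and one item $(4,1)$. For $p=q=4$, the set $S$ has five items, and $U=V=2$ because $4+6+6>15$. So $L^{2D}_{\rm BM}\ge\lceil5/4\rceil=2$. We show that $L^{2D}_{\rm CCM}=1$.

Every function $f$ applied to the widths satisfies $4f(6)+f(4)\le2f(15)$:

- For $f_0^k$, the left side is at most $28$ and the right side is $30$.
- For $f_1^k$, the inequality reads $5\le6$ if $k\le4$, and $4\le4$ if $k=5,6$.
- For $f_2^k/2$ with $k=1,\dots,6$, it reads $28\le30$, $14\le14$, $9\le10$, $5\le6$, $4\le6$ and $4\le4$.
- For $k>6$, the left side is zero.

Normalize so that $f(15)=g(15)=1$. Lemma 3.1 gives $f(4)\le1$, $2g(6)\le1$ and $g(6)+g(4)+g(1)\le1$. The modified area is then
$$
\begin{aligned}
4f(6)g(6)+f(4)\bigl(g(4)+g(1)\bigr)&\le(2-f(4))\,g(6)+f(4)\,(1-g(6))\\
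&=f(4)+2g(6)(1-f(4))\le1 .
\end{aligned}
$$
Hence $L^{2D}_{1,\rm CCM}=1$. No item is ever large, tall or wide, and $D_0$ has total size at most $164\le225$. So $L^{2D}_{2,\rm CCM}\le1$ as well.

**Example 6.2 (strict dominance for 1*BP*).** Take sizes $4,6,6,6,6$. The function $f_1^4$ gives $\lceil5/2\rceil=3$. The total size is $28$ and $|A_d^+|=4$. Also $L_\beta(k)\le\lceil5/3\rceil$ for $k\le4$, and $L_\beta(k)\le\lceil 4/2\rceil$ for $k\ge5$. So $L^{1D}_{\rm MV}$ and $L^{1D}_{\rm Lab}$ are at most $2$.

**Example 6.3 (strict dominance for 2*BP*).** Take two items $(6,15)$ and two items $(5,1)$. The pair $(f_1^5,f_0^1)$ gives $L^{2D}_{\rm CCM}\ge\lceil32/30\rceil=2$. We check that $L^{2D}_{\rm BM}=1$.

If $p\ge2$ or $q\ge6$, then $A(p,q)$ fits in one bin. The bounds of [2] with these parameters depend only on $A(p,q)$, so they are at most $1$.

Now let $p=1$ and $q\le5$. No item is large or wide, and each of $D_0$ and $D_t$ fits in one bin. We have $L_3(1,q)=\lceil4/4\rceil=1$. Finally $L_4(1,q)=1$, because $30\lfloor6/q\rfloor+2\lfloor5/q\rfloor\le15\lfloor15/q\rfloor$ for $q=1,\dots,5$.

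## 7. Conclusion

The dominance relations of [1] come down to the identity (5), the factorization (6), and a comparison made item by item. The comparison with $L^{2D}_{3,\rm BM}$ requires a correction, and computing the knapsack values on $A(p,q)$ is sufficient. With the printed definitions, the exact statement is $L^{2D}_{\rm CCM}\ge L^{2D}_{\rm BM}-1$, and equality can occur.
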